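\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{cor}[tm]{Corollary}
\newtheorem{assumption}[tm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[tm]{Example}
\newtheorem{rk}[tm]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\crit}{\sum_{j\ \mathrm{critical}}}

\begin{document}

\title[The cost of sampling in time-changed control]{The Exact Cost of Sampling in Time-changed Stochastic Control with Controlled Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a controlled equation with one drift in calendar time $t$, and with a second drift and a L\'evy noise that run on a random clock $E_t$. The clock is the inverse of a driftless subordinator whose L\'evy density is positive and regularly varying at zero with index $-1-\alpha$, $0<\alpha<1$. The coefficients are smooth, the control set is compact, and the control enters the drifts and the running rewards but not the noise. For a controller who cannot see the future of the clock, we prove that holding the control fixed over steps of length $\delta$ lowers the optimal value by $(\Lambda+o(1))\rho_\delta$, with an explicit $\rho_\delta=\delta^{\alpha(1-\alpha)+o(1)}$. The constant $\Lambda\ge0$ comes from a Mellin transform, in the variable $dE_t/dt$, of the formal Hamiltonian of Nane and Ni. We also obtain an asymptotic maximum principle for this Hamiltonian, and show that no right continuous control is optimal when $\Lambda>0$. No convexity, nondegeneracy or regularity of the value function is assumed. If the controller knows when the current pause of the clock will end, the loss is only $O(\delta^{\min(\alpha,1-\alpha)-\varepsilon})$ for every $\varepsilon>0$.
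\end{abstract}

\maketitle

\section{Introduction}

Many systems move in bursts. A particle in a porous medium is trapped and released, and the price of an illiquid stock rests between periods of trading \cite{jawy}. A standard model for such behavior is a stochastic differential equation run by the inverse $E_t$ of an $\alpha$-stable subordinator, see \cite{meer}. Whoever steers such a system can revise the decision only finitely often. It is therefore important to know how much of the theoretical optimum can be reached, and by what rule.

The maximum principle for diffusions goes back to Kushner \cite{kush}, Bismut \cite{bism} and Peng \cite{peng}. A sufficient version with jumps is due to Framstad, {\O}ksendal and Sulem \cite{fos}. Nane and Ni \cite{nane} brought the method to time-changed equations. We study their problem in $\RR^d$, with the control in both drifts:
\begin{equation}\label{SDE}
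\begin{aligned}
dX_t={}&\mu(t,E_t,X_t,u_t)\,dt+b(t,E_t,X_t,u_t)\,dE_t+\sigma(t,E_t,X_t)\,dB_{E_t}\\
&+\int_{|z|<c}\gamma(t,E_t,X_{t-},z)\,\tilde N(dE_t,dz),\qquad X_0=x_0.
\end{aligned}
\end{equation}
The performance function to be maximized is
\begin{equation}\label{J}
J(u)=\EE\Big[\int_0^Tf(t,E_t,X_t,u_t)\,dt+\int_0^Tg(t,E_t,X_t,u_t)\,dE_t+h(X_T)\Big].
\end{equation}
Nane and Ni look for a right continuous control that maximizes a Hamiltonian. The part of it that depends on the control is
\begin{equation}\label{ham}
H=H_0+kH_1,\qquad H_0=f+p\mu,\quad H_1=g+pb,
\end{equation}
where $p$ is the adjoint process and $k=dE_t/dt$.

Zhang and Chen \cite[Remark 1.1]{zc1} pointed out a difficulty with this choice of $k$: for a driftless subordinator, $dE_t$ is singular with respect to $dt$. They have recently established the maximum principle \cite{zc2} and the dynamic programming principle \cite{zc3} for general subordinators and Brownian noise. Without drift, the maximum condition splits in two. An optimal control maximizes $H_0$ while the clock pauses and $H_1$ while it runs. But the clock runs on a Cantor set of Lebesgue measure zero, so such a control cannot in general be carried out. For example, in \cite{zc3} it reduces the volatility at no cost at all, although the reduction has a positive price per unit of time.

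We determine what can be achieved by controls that are revised only at the multiples of $\delta$. Let $V$ be the supremum of $J$ over all non-anticipating controls, and $V_\delta$ the supremum over these sampled controls. Suppose that the control set $U$ is compact and the coefficients are smooth (Assumption \ref{coef}). For the subordinator with Laplace exponent $\lambda^\alpha$, Theorem \ref{main} states that
\begin{equation}\label{intro}
\lim_{\delta\to0}\frac{V-V_\delta}{\delta^{\alpha(1-\alpha)}}=\frac{1}{\Gamma(1-\alpha)}\Big(\frac{\alpha}{\Gamma(2+\alpha)}\Big)^{1-\alpha}\Lambda.
\end{equation}
Here $\Lambda$ is the smallest limit, along maximizing sequences of controls, of
\begin{equation}\label{intro2}
\EE\int_0^T\!\!\int_0^\infty\Big[\max_UH_0+k\max_UH_1-\max_U(H_0+kH_1)\Big]k^{\alpha-2}\,dk\,dE_t.
\end{equation}
For affine dynamics and strongly concave rewards, $\Lambda$ is the value of \eqref{intro2} at the optimal control. It is then positive unless $H_0$ and $H_1$ have a common maximizer along the optimal path. The theorem also covers tempered stable and other regularly varying clocks.

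The result has three consequences. First, the Hamiltonian \eqref{ham} has a precise meaning after all. On the steps that produce the loss, nearly optimal sampled controls must asymptotically maximize $H_0+kH_1$, where $k$ is an explicit constant divided by the time since the clock last moved. Second, when $\Lambda>0$ no right continuous control is optimal, and the exact order of convergence is $\alpha(1-\alpha)\le1/4$, however smooth the data are. Third, this slow order is caused by lack of information. The filtration in \cite{nane} reveals the whole clock, and the one in \cite{zc3} reveals the end of the current pause. With either kind of information the loss is $O(\delta^{\min(\alpha,1-\alpha)-\varepsilon})$, see Theorem \ref{fore}.

The exponent can be guessed as follows. Suppose that the controller keeps the action suited to $dE_t$ until a pause has lasted for a time $a$. This wastes about $a^{1-\alpha}$ units of calendar time. About $a^{-\alpha}$ pauses last longer. After each of them the clock advances by about $\delta^\alpha$ before the controller can react. The two losses balance at $a=\delta^\alpha$.

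For degenerate diffusions with Lipschitz data, Krylov \cite{kryl} bounded the loss from piecewise constant controls by $C\delta^{1/6}$. Jakobsen, Picarelli and Reisinger \cite{jpr} improved this to $C\delta^{1/4}$, and to $C\delta$ under additional smoothness. Zhong and Ouyang \cite{zhou} found the exact coefficient of $\delta$ for jump processes with finitely many states. These works have a single clock. We know of no earlier rate for the problem \eqref{SDE}--\eqref{J}. Our proof does not use the value function or the existence of an optimal control. It rests on two expansions that hold uniformly over all controls. Unlike \cite{nane,zc2,zc3}, we do not allow $\sigma$ or $\gamma$ to depend on the control.

Section 2 contains the assumptions and the estimates for the state and the clock. Section 3 proves the main theorem and applies it to a linear regulator. Section 4 treats controllers with more information and compares the two settings in an example.

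\section{Preliminaries}

Let $(\Omega,\cF,P)$ carry three independent objects: a Brownian motion $B$ of any finite dimension, a Poisson random measure $N$ with intensity $ds\,\nu(dz)$, and a subordinator $D$. Here $\nu$ is a L\'evy measure, $\tilde N$ is the compensated measure, and $c<\infty$ in \eqref{SDE}. Let $\Pi$ be the L\'evy measure of $D$, let $\bar\Pi(a)=\Pi((a,\infty))$, and let $\phi$ be the Laplace exponent of $D$.

\begin{assumption}\label{clock}
(Clock) $D$ has zero drift, and $\Pi$ has a density $n>0$ that is regularly varying at $0$ with index $-1-\alpha$, where $0<\alpha<1$.
\end{assumption}

\begin{assumption}\label{coef}
(Coefficients) $U$ is a compact metric space. The functions $\mu,b,\sigma,\gamma/|z|,f,g,h$ are measurable and three times differentiable in $y=(t,e,x)\in[0,T]\times\RR_+\times\RR^d$. They and their $y$-derivatives up to order three are continuous in $(y,u)$ and grow at most polynomially in $y$, uniformly in $u$ and $z$. The matrix $I+\gamma_x$ is invertible, and $\mu_x$, $b_x$, $\sigma_x$, $\gamma_x/|z|$ and $(I+\gamma_x)^{-1}$ are bounded.
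\end{assumption}

Both assumptions hold throughout. We use \cite{bert} for facts on subordinators and \cite{bgt} for regular variation. The inverse $E_t=\inf\{s:D_s>t\}$ is continuous. Markov's inequality gives
\begin{equation}\label{tail}
P(E_t>s)\le P(D_s\le t)\le e^{\lambda t-s\phi(\lambda)},\qquad\lambda>0,
\end{equation}
so $E_T$ has all exponential moments. Put $G(a)=\EE[E_a]$. By Karamata's theorems, as $a\to0$,
\begin{equation}\label{kara}
a\,n(a)\sim\alpha\bar\Pi(a),\qquad\phi(1/a)\sim\Gamma(1-\alpha)\bar\Pi(a),\qquad G(a)\sim\frac1{\Gamma(1+\alpha)\phi(1/a)}.
\end{equation}
Let $\cR$ be the closed range of $D$. It has Lebesgue measure zero and carries $dE_t$, and a fixed $t>0$ is a.s.\ outside it. The components $(D_{s-},D_s)$ of its complement are called \emph{pauses}. The \emph{age} at time $t$ is $A_t=t-\sup(\cR\cap[0,t])$.

We use three filtrations, each with the usual augmentation. The controller's filtration $\cF_t$ is generated by $E$, $B_E$ and $N((0,E]\times\cdot\,)$ up to time $t$. The filtration $\cG_t$ contains in addition the whole path of $D$. The filtration $\cH_s$ is generated by $(D,B,N)$ up to time $s$. The age is $\cF$-adapted and right continuous with left limits (RCLL). Each $E_t$ is an $\cH$-stopping time, $\cF_t\subset\cH_{E_t}$, and $E_{D_s}=s$. Hence $s\mapsto Z_{D_s\wedge T}$ is $\cH$-adapted and RCLL whenever $Z$ is $\cF$-adapted and RCLL.

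Let $\cA$ be the set of $\cF$-progressive $U$-valued processes. It is convenient to give each clock its own, possibly mixed, action. Write
\[
C^0_t=t,\quad C^1_t=E_t,\qquad(\beta_0,\ell_0)=(\mu,f),\quad(\beta_1,\ell_1)=(b,g).
\]
Sums over $i$ always run over $i=0,1$. A function of $u$ evaluated at a signed measure on $U$ means its integral, and points of $U$ are identified with point masses. A \emph{pair} $m=(m^0,m^1)$ consists of two $\cF$-progressive processes with values in the probability measures on $U$. Its state $X^m$ and its reward $J(m)$ are defined by \eqref{SDE} and \eqref{J}, with $m^i$ in the $dC^i$ terms. The state equation is Lipschitz in $x$ and has a unique solution. A control $u$ is the pair $(u,u)$. Conversely, a pair of $U$-valued processes has the same state and reward as the control
\begin{equation}\label{glue}
u_t=m^0_t\ \text{ if }A_t>0,\qquad u_t=m^1_t\ \text{ if }A_t=0.
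\end{equation}

Given a pair $m$, put $Y_t=(t,E_t,X^m_t)$. Let $\Phi$ solve the linearized equation
\[
d\Phi_t=\Big[\sum_i\partial_x\beta_i(Y_t,m^i_t)\,dC^i_t+\sigma_x(Y_t)\,dB_{E_t}+\int_{|z|<c}\gamma_x(Y_{t-},z)\,\tilde N(dE_t,dz)\Big]\Phi_{t-},\qquad\Phi_0=I.
\]
Define the row vectors
\begin{equation}\label{adj}
\begin{gathered}
L_t=\sum_i\int_0^t\partial_x\ell_i(Y_s,m^i_s)\Phi_s\,dC^i_s,\qquad\Xi=h_x(X^m_T)\Phi_T+L_T,\\
p_t=\big(\EE[\Xi\mid\cF_t]-L_t\big)\Phi_t^{-1}.
\end{gathered}
\end{equation}
The RCLL process $p$ is the adjoint process, that is, the expected gradient of the remaining reward. We write $\Theta_t=\Theta^m_t=(Y_t,p_t)$. For $\theta=(y,p)$ we set, as in \eqref{ham},
\[
H_i(\theta,u)=\ell_i(y,u)+p\,\beta_i(y,u).
\]

\emph{All constants and all symbols $O$ and $o$ below are uniform in the controls and pairs involved.} The letter $K$ denotes a variable of the form $Ce^{CE_T}$. The letter $W$ denotes a nonnegative variable each of whose moments is bounded uniformly. Both may change from line to line. We write $|Z|_T=\sup_{t\le T}|Z_t|$, $\|\cdot\|_r$ for the norm of $L^r(P)$, and $\|\xi\|_{r|D}=\EE[|\xi|^r\mid D]^{1/r}$.

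\begin{lem}\label{mom}
(Moment Estimates) Let $r\ge2$.

(i) Let $Q$ and $Z$ be $\cG$-adapted and RCLL, with
\[
Z_t=Q_t+\sum_i\int_0^t\kappa^i_s\,dC^i_s+\int_0^t\kappa^2_s\,dB_{E_s}+\int_0^t\!\!\int_{|z|<c}\kappa^3_s(z)\,\tilde N(dE_s,dz).
\]
Suppose that $|\kappa^0_s|,|\kappa^1_s|,|\kappa^2_s|$ and $|\kappa^3_s(z)|/|z|$ are at most $C|Z_{s-}|+\xi$ for a random variable $\xi\ge0$. Then $\||Z|_T\|_{r|D}\le K(\||Q|_T\|_{r|D}+\|\xi\|_{r|D})$.

(ii) For every pair, $\||Y|_T\|_{r|D}\le K$ and $|\Theta|_T+|\Phi|_T+|\Phi^{-1}|_T\le W$. For all $\cF$-stopping times $0=\tau_0\le\tau_1\le\dots\le T$,
\begin{equation}\label{osc}
\EE\sum_l\omega_l^2\le C,\qquad\text{where }\ \omega_l=\sup_{\tau_l\le t\le\tau_{l+1}}|\Theta_t-\Theta_{\tau_l}|.
\end{equation}
\end{lem}

\begin{proof}
(i) Given $D$, the clock is deterministic. Divide $[0,T]$ into at most $T+E_T+1$ intervals on each of which $t+E_t$ grows by at most one. On one interval, apply the Burkholder and Kunita inequalities \cite[Section 4.4]{appl} and Gronwall's lemma, after localization. They bound the norm of the supremum of $Z$ by a constant times the sum of the norms of its initial value, of $|Q|_T$ and of $\xi$. Iteration over the intervals produces the factor $K$.

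(ii) Part (i) applies to $X$ and $\Phi$. It also applies to $\Phi^{-1}$, which solves a linear equation with bounded coefficients and with jump coefficient $(I+\gamma_x)^{-1}-I=O(|z|)$.

Consider the class of processes that are the sum of an $\cF$-martingale with supremum at most $W$ and an adapted process with total variation at most $W$. It contains $Y$, $L$, $\Phi^{-1}$ and $\EE[\Xi\mid\cF_t]$. It is closed under products, by integration by parts and the inequalities of Burkholder, Kunita--Watanabe and H\"older. So it contains $\Theta$. For the martingale part, \eqref{osc} follows from Doob's inequality and the orthogonality of increments. For the other part, the sum of squares is at most the square of the total variation.
\end{proof}

\begin{lem}\label{spike}
(Uniform Spike Expansion) Let $m,\bar m$ be pairs. Suppose that $\bar m^i=m^i$ outside a set $S_i\subset[0,T]$ that is a measurable function of $D$. Put $|S|=\sum_i\int_{S_i}dC^i$. Then
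\[
J(\bar m)-J(m)=\EE\sum_i\int_{S_i}\big[H_i(\Theta^m_t,\bar m^i_t)-H_i(\Theta^m_t,m^i_t)\big]dC^i_t+O\big(\EE[K|S|^2]\big).
\]
\end{lem}

\begin{proof}
Let $Y,\Phi,L,\Xi$ belong to $m$. Put $Z=X^{\bar m}-X^m$ and
\[
Q_t=\sum_i\int_0^t\beta_i(Y_s,\bar m^i_s-m^i_s)\,dC^i_s,\qquad Z'_t=\Phi_t\int_0^t\Phi_s^{-1}dQ_s.
\]
Lemma \ref{mom}(i) gives $\||Z|_T\|_{r|D}\le K|S|$ for every $r$. The process $Z'$ solves the linearized equation with forcing term $Q$.

Therefore $Z-Z'$ solves the linearized equation with two kinds of forcing terms. One is $\sum_i\int\partial_x\beta_i(Y,\bar m^i-m^i)Z\,dC^i$, which is at most $C|Z|_T|S|$. The others are the Taylor remainders of the coefficients. These are at most $|Z|_T^2$ times a polynomial in $|Y|_T$ and $|X^{\bar m}|_T$, with an extra factor $|z|$ for $\gamma$. Lemma \ref{mom}(i) and H\"older's inequality give $\||Z-Z'|_T\|_{r|D}\le K|S|^2$.

We expand the rewards in the same way. Up to $O(\EE[K|S|^2])$, the difference $J(\bar m)-J(m)$ equals
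\[
\EE\Big[\sum_i\int_0^T\ell_i(Y,\bar m^i-m^i)\,dC^i+\sum_i\int_0^T\partial_x\ell_i(Y,m^i)Z'\,dC^i+h_x(X^m_T)Z'_T\Big].
\]
By Fubini's theorem the last two terms add up to $\int_0^T(\Xi-L_s)\Phi_s^{-1}dQ_s$. Since $Q$ is continuous and $\cF$-adapted, $\Xi$ may be replaced by its optional projection under the expectation. This gives $\EE\int_0^Tp_s\,dQ_s$ and proves the lemma.
\end{proof}

We now introduce the grid. Let $\delta\to0$ with $T/\delta$ an integer. For $0\le j<T/\delta$ put
\[
t_j=j\delta,\qquad I_j=[t_j,t_j+\delta),\qquad e_j=E_{t_j+\delta}-E_{t_j}.
\]
A control or pair is \emph{sampled} if it is constant on every step $I_j$. Its value there is then $\cF_{t_j}$-measurable and is denoted by a subscript $j$. Let $\cA_\delta\subset\cA$ be the set of sampled controls. Set
\begin{equation}\label{scales}
\eta=\frac{\alpha}{\Gamma(2+\alpha)\phi(1/\delta)},\qquad\rho=\rho_\delta=\eta\,\bar\Pi(\eta),\qquad\vartheta=\frac{\alpha^2(1-\alpha)}{10},\qquad a_\pm=\eta\,\delta^{\mp\vartheta}.
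\end{equation}
Then $\eta=\delta^{\alpha+o(1)}$, $\rho=\delta^{\alpha(1-\alpha)+o(1)}$, $\delta/a_-\to0$ and $a_+\to0$. Call step $j$ \emph{young} if $A_{t_j}<a_-$, \emph{old} if $A_{t_j}>a_+$, and \emph{critical} otherwise. On a critical step put
\begin{equation}\label{kj}
k_j=\eta/A_{t_j}\in[\delta^\vartheta,\delta^{-\vartheta}].
\end{equation}
We write $\xi\prec z_\delta$ if $\|\xi\|_r=O(\delta^{-\varepsilon}z_\delta)$ for all $r<\infty$ and $\varepsilon>0$. By H\"older's inequality, such bounds can be multiplied.

For $0<a\le T$ let $s_0=0$ and $s_{l+1}=\inf\{s:D_s>D_{s_l}+a\}$. Let $\sN(a)$ be the number of $l\ge0$ with $D_{s_l}\le T$. Two facts follow from the definition:
\begin{equation}\label{cover}
\cR\cap[0,T]\subset\bigcup_{l<\sN(a)}[D_{s_l},D_{s_l}+a],\qquad\text{every pause longer than $a$ ends at some }D_{s_l}.
\end{equation}
The times $D_{s_l}$ are $\cF$-stopping times, because $D_{s_{l+1}}$ is the infimum of the times at which $E$ exceeds its value at $D_{s_l}+a$.

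\begin{lem}\label{clk}
(Estimates for the Clock)

(i) Let $w=\log^2(1/\delta)/\phi(1/\delta)$. Then $P(\max_je_j>w)=O(\delta^r)$ for every $r$, and $\max_je_j\prec\delta^\alpha$.

(ii) We have $\|\sN(a)\|_r\le C_r/G(a)$ for $0<a\le T$, and
\begin{equation}\label{sizes}
\sum_{j\ \mathrm{young}}\delta\prec\rho\,\delta^{(1-\alpha)\vartheta},\qquad\sum_{j\ \mathrm{old}}e_j\prec\rho\,\delta^{\alpha\vartheta},\qquad\crit(\delta+e_j)\prec\rho\,\delta^{-\vartheta}.
\end{equation}

(iii) On a critical step, $\EE[e_j\mid\cF_{t_j}]=(1+o(1))\,k_j\delta$, uniformly in $j$ and in the sample point.
\end{lem}

\begin{proof}
(i) By the strong Markov property at $E_{t_j}$, the variable $e_j$ is stochastically dominated by $E_\delta$. Apply \eqref{tail} with $\lambda=1/\delta$ and sum over $j$. On the exceptional event use $e_j\le E_T$.

(ii) The pieces of $D$ over the intervals $(s_l,s_{l+1}]$ are independent and identically distributed. Each has at most one jump larger than $T$. By the compensation formula it has one with probability $\bar\Pi(T)\EE[s_1]=\bar\Pi(T)G(a)$. So $\sN(a)$ is dominated by a geometric variable with this parameter, which gives the first bound.

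If $A_{t_j}\le a$, then $t_j\in[D_{s_l},D_{s_l}+2a]$ for some $l<\sN(a)$, by \eqref{cover}. If $A_{t_j}\ge a$ and $e_j>0$, then a pause longer than $a$ ends in $I_j$. Hence
\[
\delta\,\#\{j:A_{t_j}\le a\}\le(2a+\delta)\sN(a),\qquad\sum_{j:\,A_{t_j}\ge a}e_j\le\sN(a)\max_je_j.
\]
For $a=a_\pm$ these are $\prec a^{1-\alpha}$ and $\prec a^{-\alpha}\delta^\alpha$ respectively. This gives \eqref{sizes}.

(iii) Fix $t>0$. Almost surely $D_{E_t-}<t<D_{E_t}$. For $\cH$-predictable $Z\ge0$ and Borel $\chi\ge0$, the compensation formula gives
\[
\EE\big[Z_{E_t}\,\chi(D_{E_t}-t)\big]=\EE\int_0^{E_t}Z_s\int_0^\infty\chi(x)\,n(t-D_{s-}+x)\,dx\,ds.
\]
Thus, given $\cH_{E_t-}$, the remaining length $D_{E_t}-t$ of the pause has density $n(A_t+x)/\bar\Pi(A_t)$.

The processes that generate $\cF$, stopped at $t$, are $\cH_{E_t-}$-measurable, since $N$ a.s.\ has no atom at a jump time of $D$. They are a.s.\ constant just after $t$, so the augmentation adds only null sets. Hence $\cF_t\subset\cH_{E_t-}$, and the same conditional density holds given $\cF_t$. At the end of the pause the clock starts afresh. With $a=A_{t_j}$ we get
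\[
\EE[e_j\mid\cF_{t_j}]=\frac1{\bar\Pi(a)}\int_0^\delta n(a+x)\,G(\delta-x)\,dx.
\]
By the uniform convergence theorem, $n(a+x)/n(a)\to1$ uniformly for $x\le\delta$ and $a_-\le a\le a_+$. Also $\int_0^\delta G\sim\delta G(\delta)/(1+\alpha)$. By \eqref{kara}, the right side is $(1+o(1))\delta\eta/a$.
\end{proof}

The next two lemmas show that sampling costs only $O(\delta^{\alpha-\varepsilon})=o(\rho)$ as long as the two clocks do not compete for one action. The first keeps the accumulated error of the actions small. This is the idea of sum-up rounding \cite{sage}, in a form that does not need the length of the next step.

\begin{lem}\label{hold}
(Sampling Each Clock Separately) For every $u\in\cA$ there is a sampled pair $m$ such that $|\Theta^m-\Theta^u|_T\prec\delta^\alpha$ and $J(m)-J(u)=O(\delta^{\alpha-\varepsilon})$ for every $\varepsilon>0$.
\end{lem}

\begin{proof}
Take $w$ from Lemma \ref{clk}(i); for small $\delta$ we have $\delta\le w$. Let $m^i_0$ be a fixed point of $U$. If $\int_{I_j}dC^i\le w$, put
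\[
m^i_{j+1}=m^i_j+\frac1w\int_{I_j}(u_t-m^i_j)\,dC^i_t,
\]
where $u_t$ is read as a point mass. Otherwise put $m^i_{j+1}=m^i_j$. In both cases $m^i_{j+1}$ is an $\cF_{t_{j+1}}$-measurable probability measure.

Consider the signed measures $q^i_t=\int_0^t(m^i_s-u_s)\,dC^i_s$. If $\max_je_j\le w$, then $q^i_{t_j}=w(m^i_0-m^i_j)$ for all $j$. In that case the total variation norm satisfies $\|q^i_t\|\le4w$ for all $t$. It is always at most $2(T+E_T)$. Hence $\sup_t\|q^i_t\|\prec\delta^\alpha$.

Let $Z=(Y^u,\Phi^u)$. Let $\psi(\zeta,\cdot)$ be twice differentiable in $\zeta$, and suppose that $\psi$ and these derivatives are jointly continuous and of polynomial growth. For each $v\in U$, It\^o's formula gives
\[
d\psi(Z_t,v)=\psi^0_t(v)\,dt+\psi^1_t(v)\,dE_t+\psi^2_t(v)\,dB_{E_t}+\int_{|z|<c}\psi^3_t(v,z)\,\tilde N(dE_t,dz),
\]
where $\psi^0,\psi^1,\psi^2$ and $\psi^3/|z|$ are continuous in $v$ and bounded by $W$. We have
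\[
\begin{aligned}
\int_0^t\psi(Z_s,m^i_s-u_s)\,dC^i_s={}&\psi(Z_t,q^i_t)-\int_0^t\psi^0_s(q^i_s)\,ds-\int_0^t\psi^1_s(q^i_s)\,dE_s\\
&-\int_0^t\psi^2_s(q^i_s)\,dB_{E_s}-\int_0^t\!\!\int_{|z|<c}\psi^3_s(q^i_s,z)\,\tilde N(dE_s,dz).
\end{aligned}
\]
Indeed, if $\psi$ is a function of $\zeta$ times a function of $v$, this is integration by parts, since $q^i$ is continuous and of finite variation. In general, approximate $\psi$ by $\sum_l\psi(\zeta,v_l)\chi_l(v)$, with finer and finer partitions of unity $(\chi_l)$ on $U$, and use dominated convergence. Lemma \ref{mom}(i) now yields
\begin{equation}\label{debt}
\Big|\int_0^\cdot\psi(Z_s,m^i_s-u_s)\,dC^i_s\Big|_T\prec\delta^\alpha.
\end{equation}

The difference $X^m-X^u$ has the form in Lemma \ref{mom}(i), where $\xi=0$ and $Q$ is the sum of the integrals \eqref{debt} with $\psi=\beta_i$. So $|X^m-X^u|_T\prec\delta^\alpha$. For $\Phi^m-\Phi^u$ use $\psi=\partial_x\beta_i\,\Phi$ and $\xi=W|X^m-X^u|_T$, which gives the same bound. The choices $\psi=\ell_i$ and $\psi=\partial_x\ell_i\,\Phi$ then give it for the rewards, for $L$ and for $\Xi$. Finally $(\Phi^m)^{-1}-(\Phi^u)^{-1}=(\Phi^m)^{-1}(\Phi^u-\Phi^m)(\Phi^u)^{-1}$. The bound for $p$ follows from \eqref{adj} and Doob's inequality.
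\end{proof}

The second lemma draws an action from each mixed action. For diffusions, the first order accuracy of such draws is studied in \cite{jia}. We use Lindeberg's replacement method.

\begin{lem}\label{pure}
(Removing Mixed Actions) For every sampled pair of the form $(\lambda,\lambda)$ there is $v\in\cA_\delta$ with $J(v)\ge J(\lambda,\lambda)-O(\delta^{\alpha-\varepsilon})$ for every $\varepsilon>0$.
\end{lem}

\begin{proof}
Add to $\cF_0$ and $\cG_0$ independent uniform variables $\xi_j$, independent of $(D,B,N)$. Lemmas \ref{mom} and \ref{spike} are not affected. There is a Borel map $F$ such that $F(\pi,\xi_j)$ has law $\pi$ for every probability measure $\pi$ on $U$, see \cite[Lemma 3.22]{kall}. Put $v_j=F(\lambda_j,\xi_j)$.

Let $m^{(j)}$ be the pair with both components equal to $v$ before $t_j$ and to $\lambda$ from $t_j$ on. Apply Lemma \ref{spike} to $m=m^{(j)}$ and $\bar m=m^{(j+1)}$, with $S_0=S_1=I_j$. The triple $(\Theta^{m^{(j)}},\lambda_j,E)$ is independent of $\xi_j$, so the first order term is zero. Summing over $j$ gives
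\begin{equation}\label{sq}
|J(v)-J(\lambda,\lambda)|\le\EE\Big[K\sum_j(\delta+e_j)^2\Big]\le\EE\big[K(T+E_T)\max_j(\delta+e_j)\big]=O(\delta^{\alpha-\varepsilon}).
\end{equation}
By Fubini's theorem, some fixed value of $(\xi_j)$ does at least as well as the average. It defines a control in $\cA_\delta$.
\end{proof}

\section{Sampled Time-changed Stochastic Control Problem}

In this section we compare
\[
V=\sup_{u\in\cA}J(u)\qquad\text{and}\qquad V_\delta=\sup_{v\in\cA_\delta}J(v).
\]
For $k>0$ define the Hamiltonian $H(\theta,u;k)=H_0(\theta,u)+kH_1(\theta,u)$. Define also the gaps
\[
\begin{aligned}
\Delta_i(\theta,u)&=\max_UH_i(\theta,\cdot)-H_i(\theta,u),\\
M(\theta,k)&=\min_U(\Delta_0+k\Delta_1)(\theta,\cdot)=\max_UH_0(\theta,\cdot)+k\max_UH_1(\theta,\cdot)-\max_UH(\theta,\cdot\,;k).
\end{aligned}
\]
The function $M$ is nondecreasing in $k$. For some $q$ and all $|\theta|,|\theta'|\le R$ with $R\ge1$,
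\begin{equation}\label{Mb}
\begin{gathered}
0\le M(\theta,k)\le CR^q(1\wedge k),\qquad|\Delta_i(\theta,u)-\Delta_i(\theta',u)|\le CR^q|\theta-\theta'|,\\
|M(\theta,k)-M(\theta',k)|\le CR^q(1+k)|\theta-\theta'|.
\end{gathered}
\end{equation}
For the first bound, insert a maximizer of $H_0$ or of $H_1$. It follows that
\[
\cM(\theta)=\int_0^\infty M(\theta,k)\,k^{\alpha-2}\,dk
\]
is finite, continuous and of polynomial growth. It vanishes exactly when $H_0(\theta,\cdot)$ and $H_1(\theta,\cdot)$ have a common maximizer. Put
\begin{equation}\label{Lam}
\Psi(m)=\EE\int_0^T\cM(\Theta^m_t)\,dE_t,\qquad\Lambda=\lim_{\varepsilon\downarrow0}\ \inf\{\Psi(u):u\in\cA,\ J(u)\ge V-\varepsilon\}.
\end{equation}
The functional $\Psi$ is bounded, and the infimum increases as $\varepsilon\downarrow0$. So $\Lambda\in[0,\infty)$. Since $U$ is compact, the maximizers used below can be chosen as Borel functions of $(\theta,k)$.

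We need two lemmas on the critical steps. In both, the only regularity in time that we know for the adjoint process is \eqref{osc}.

\begin{lem}\label{freeze}
(Freezing) Let $\Theta$ belong to any pair, and let $\lambda_j$ be $\cF_{t_j}$-measurable probability measures on $U$. For $i=0,1$,
\[
\EE\crit\int_{I_j}\Delta_i(\Theta_t,\lambda_j)\,dC^i_t=(1+o(1))\,\EE\crit\delta\,(k_j)^i\Delta_i(\Theta_{t_j},\lambda_j)+o(\rho).
\]
\end{lem}

\begin{proof}
Use \eqref{osc} with $\tau_j=t_j$. By \eqref{Mb}, replacing $\Theta_t$ by $\Theta_{t_j}$ changes the sum on the left by at most
\[
W\crit\omega_j(\delta+e_j)\le W\Big(\sum_j\omega_j^2\Big)^{1/2}\Big(\max_j(\delta+e_j)\crit(\delta+e_j)\Big)^{1/2}.
\]
By Lemma \ref{clk}, the last factor is $\prec(\delta^{\alpha-\vartheta}\rho)^{1/2}\prec\rho\,\delta^{(\alpha^2-\vartheta)/2}$. Since $\vartheta<\alpha^2$, the expected change is $o(\rho)$. After the replacement the integrand is nonnegative and $\cF_{t_j}$-measurable. This settles $i=0$, and Lemma \ref{clk}(iii) settles $i=1$.
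\end{proof}

\begin{lem}\label{occ}
(Occupation Formula) For every pair $m$,
\[
\EE\crit\delta\,M(\Theta^m_{t_j},k_j)=\rho\,\Psi(m)+o(\rho).
\]
\end{lem}

\begin{proof}
Put $\Theta=\Theta^m$ and $\hat\Theta_s=\Theta_{D_s\wedge T}$. We first move each $\Theta_{t_j}$ back to the beginning of its pause. Use \eqref{osc} with $\tau_l=D_{s_l}\wedge T$, where the $s_l$ are defined with $a=a_-$.

If step $j$ is critical, then $t_j$ lies in a pause $(D_{s-},D_s)$ longer than $a_-$. Thus $s=s_{l+1}$ for some $l<\sN(a_-)$, and $|\Theta_{t_j}-\hat\Theta_{s-}|\le2\omega_l$. One pause contains at most $2a_+/\delta$ critical grid points, and $k_j\le\delta^{-\vartheta}$. By \eqref{Mb}, replacing $\Theta_{t_j}$ by $\hat\Theta_{s-}$ changes the sum by at most
\[
W\delta^{-\vartheta}a_+\sum_{l<\sN(a_-)}\omega_l\le W\delta^{-\vartheta}a_+\,\sN(a_-)^{1/2}\Big(\sum_l\omega_l^2\Big)^{1/2}.
\]
The expectation is $O(\delta^{\kappa-\varepsilon})$ for every $\varepsilon>0$, where
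\[
\kappa=\alpha-2\vartheta-\frac{\alpha(\alpha+\vartheta)}2=\alpha(1-\alpha)+\frac{\alpha^2}2-\Big(2+\frac\alpha2\Big)\vartheta>\alpha(1-\alpha).
\]
So it is $o(\rho)$.

The modified sum is a sum over the jumps of $D$. The jump at $s$ contributes $\delta M(\hat\Theta_{s-},\eta/a)$ for each $j$ such that $a=t_j-D_{s-}$ lies in $[a_-,a_+]$ and $D_s-D_{s-}>a$. The processes $\hat\Theta_{s-}$ and $D_{s-}$ are $\cH$-predictable. By the compensation formula, the expectation of the modified sum is
\begin{equation}\label{comp}
\EE\int_0^{E_T}\sum_{j:\ a_-\le t_j-D_s\le a_+}\delta\,F_s(t_j-D_s)\,ds,\qquad F_s(a)=M(\hat\Theta_s,\eta/a)\,\bar\Pi(a).
\end{equation}
The function $F_s$ is nonincreasing. If $D_s<T-a_+$, the inner sum therefore differs from $\int_{a_-}^{a_+}F_s(a)\,da$ by at most $2\delta F_s(a_-)\le W\delta\bar\Pi(a_-)$. Here $\delta\bar\Pi(a_-)=o(\rho)$, because $\alpha\vartheta<1-\alpha$. The substitution $k=\eta/a$ gives
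\[
\int_{a_-}^{a_+}F_s(a)\,da=\rho\int_{\delta^\vartheta}^{\delta^{-\vartheta}}M(\hat\Theta_s,k)\,\frac{\bar\Pi(\eta/k)}{\bar\Pi(\eta)}\,\frac{dk}{k^2}.
\]
The ratio tends to $k^\alpha$. Fix $0<\varepsilon<\alpha\wedge(1-\alpha)$. Since $a_+\to0$, Potter's bounds show that for small $\delta$ the ratio is at most $2\max(k^{\alpha-\varepsilon},k^{\alpha+\varepsilon})$ on the range of integration. This bound is integrable against $(1\wedge k)k^{-2}dk$. By \eqref{Mb} and dominated convergence, the inner sum in \eqref{comp} equals $\rho\,\cM(\hat\Theta_s)$ up to an error $o(\rho)W$, uniformly in $s$.

If $D_s\ge T-a_+$, some terms of the inner sum may be missing, so it is still at most $\rho W$. Such $s\le E_T$ have total length $E_T-E_{T-a_+}$, which tends to zero in $L^2$. They contribute $o(\rho)$, both to \eqref{comp} and to $\rho\,\EE\int_0^{E_T}\cM(\hat\Theta_s)ds$. Finally, $\int_0^{E_T}\cM(\hat\Theta_s)\,ds=\int_0^T\cM(\Theta_t)\,dE_t$ by a change of variables.
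\end{proof}

For $v\in\cA_\delta$, we measure the failure to maximize the Hamiltonian on the critical steps by
\[
\mathcal E_\delta(v)=\EE\crit\delta\Big[\max_UH(\Theta^v_{t_j},\cdot\,;k_j)-H(\Theta^v_{t_j},v_j;k_j)\Big]\ge0.
\]

\begin{tm}\label{main}
(Cost of Sampling and Sampled Maximum Principle) Consider the problem \eqref{SDE}--\eqref{J} under Assumptions \ref{clock} and \ref{coef}. Let $\rho_\delta$, $k_j$ and $\Lambda$ be given by \eqref{scales}, \eqref{kj} and \eqref{Lam}. Then
\begin{equation}\label{law}
\lim_{\delta\to0}\frac{V-V_\delta}{\rho_\delta}=\Lambda.
\end{equation}
Moreover, if $v^\delta\in\cA_\delta$ and $J(v^\delta)\ge V_\delta-o(\rho_\delta)$, then
\begin{equation}\label{mp}
\Psi(v^\delta)\to\Lambda\qquad\text{and}\qquad\mathcal E_\delta(v^\delta)=o(\rho_\delta).
\end{equation}
\end{tm}

\begin{proof}
\emph{Step 1: every control can be sampled at the price $\rho\Psi$.} We show that, uniformly in $u\in\cA$,
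\begin{equation}\label{upper}
V_\delta\ge J(u)-\rho\,\Psi(u)-o(\rho).
\end{equation}
Let $m$ be the sampled pair of Lemma \ref{hold} and put $\Theta=\Theta^m$. Then $J(m)=J(u)+o(\rho)$. Also $\Psi(m)=\Psi(u)+o(1)$. This holds because $\cM$ is uniformly continuous on bounded sets and of polynomial growth, while all moments of $|\Theta^m|_T$ and $|\Theta^u|_T$ are bounded.

We merge the two components of $m$ into one:
\begin{equation}\label{rule}
\lambda_j=\begin{cases}m^1_j&\text{if step $j$ is young},\\
\text{a maximizer of }H(\Theta_{t_j},\cdot\,;k_j)&\text{if step $j$ is critical},\\
m^0_j&\text{if step $j$ is old}.\end{cases}
\end{equation}
Apply Lemma \ref{spike} with $\bar m=(\lambda,\lambda)$. The set $S_0$ is the union of the young and critical steps, and $S_1$ is the union of the critical and old steps. By \eqref{sizes}, $|S|\prec\rho\delta^{-\vartheta}$. Since $2\vartheta<\alpha(1-\alpha)$, the remainder is $o(\rho)$. We have $H_i(\theta,\lambda)-H_i(\theta,m^i)\ge-\Delta_i(\theta,\lambda)$, so
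\[
J(\lambda,\lambda)\ge J(m)-\EE\sum_i\int_{S_i}\Delta_i(\Theta_t,\lambda_t)\,dC^i_t-o(\rho).
\]
The young and old steps contribute $o(\rho)$, by $\Delta_i\le W$ and the first two bounds in \eqref{sizes}. On a critical step, $(\Delta_0+k_j\Delta_1)(\Theta_{t_j},\lambda_j)=M(\Theta_{t_j},k_j)$. By Lemmas \ref{freeze} and \ref{occ}, these steps contribute $\rho\Psi(m)+o(\rho)$. Lemma \ref{pure} now gives \eqref{upper}.

\emph{Step 2: every sampled control can be improved by $\rho\Psi$.} We show that, uniformly in $v\in\cA_\delta$,
\begin{equation}\label{lower}
V\ge J(v)+\rho\,\Psi(v)+(1-o(1))\,\mathcal E_\delta(v)-o(\rho).
\end{equation}
Put $\Theta=\Theta^v$. On a critical step let $\bar m^i_j$ be a maximizer of $H_i(\Theta_{t_j},\cdot)$. On the other steps let $\bar m^i_j=v_j$. This pair is $U$-valued, so $J(\bar m)\le V$ by \eqref{glue}. Apply Lemma \ref{spike} with $S_0=S_1$ the union of the critical steps. The remainder is again $o(\rho)$, and therefore
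\[
V-J(v)\ge\EE\sum_i\crit\int_{I_j}\big[\Delta_i(\Theta_t,v_j)-\Delta_i(\Theta_t,\bar m^i_j)\big]dC^i_t-o(\rho).
\]
Since $\Delta_i(\Theta_{t_j},\bar m^i_j)=0$, Lemma \ref{freeze} gives
\[
V-J(v)\ge(1-o(1))\,\EE\crit\delta\,(\Delta_0+k_j\Delta_1)(\Theta_{t_j},v_j)-o(\rho).
\]
The expectation equals $\EE\crit\delta M(\Theta_{t_j},k_j)+\mathcal E_\delta(v)$. Lemma \ref{occ} and the boundedness of $\Psi$ give \eqref{lower}.

\emph{Step 3: conclusion.} By \eqref{Lam} there is $u^\delta\in\cA$ with $J(u^\delta)\ge V-\rho^2$ and $\Psi(u^\delta)\le\Lambda+\rho$. Since \eqref{upper} is uniform, it applies to $u^\delta$ and gives $V-V_\delta\le(\Lambda+o(1))\rho$.

Let $v^\delta$ be as in the statement; such families exist by the definition of $V_\delta$. Then $J(v^\delta)\to V$, and so $\liminf\Psi(v^\delta)\ge\Lambda$. By \eqref{lower},
\[
\Lambda+o(1)\ge\frac{V-V_\delta}\rho\ge\Psi(v^\delta)+(1-o(1))\frac{\mathcal E_\delta(v^\delta)}\rho-o(1).
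\]
Since $\mathcal E_\delta\ge0$, this proves \eqref{law} and \eqref{mp}.
\end{proof}

For $\phi(\lambda)=\lambda^\alpha$ we have $\bar\Pi(a)=a^{-\alpha}/\Gamma(1-\alpha)$, and \eqref{law} becomes \eqref{intro}.

\begin{rk}
Fix $0<k'<k''$. The computation \eqref{comp}, with an indicator function in place of $M$, shows that the steps with $k_j\in[k',k'']$ have expected total length asymptotic to $\rho\,G(T)\int_{k'}^{k''}k^{\alpha-2}dk$. So \eqref{mp} implies that the average defect in the maximum condition over these steps tends to zero. In this sense the Hamiltonian of \cite{nane} is the right one, with $dE_t/dt$ replaced by $\eta/A_t$.
\end{rk}

\begin{cor}\label{rcll}
(Nonexistence of Right Continuous Optimal Controls) If $\Lambda>0$, then no right continuous control attains $V$. The supremum of $J$ over adapted RCLL controls equals $V$, and is then not attained either.
\end{cor}

\begin{proof}
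The supremum equals $V$ because $V_\delta\to V$. Let $u$ be optimal. Apply Lemma \ref{spike} with $S_0=S_1=I_j$, taking for $\bar m^i_t$ on $I_j$ a maximizer of $H_i(\Theta^u_t,\cdot)$. By \eqref{glue}, $J(\bar m)\le J(u)$. Sum over $j$, bound the remainders as in \eqref{sq}, and let $\delta\to0$. This gives
\[
\EE\int_0^T\Delta_i(\Theta^u_t,u_t)\,dC^i_t=0,\qquad i=0,1,
\]
which is the split maximum condition of \cite{zc2} for our equation. If $u$ is right continuous, so is $\Delta_0(\Theta^u_t,u_t)$, and it then vanishes for all $t<T$. Hence $u_t$ maximizes both $H_0$ and $H_1$ for $dE_t$-a.e.\ $t$. Thus $\Psi(u)=0$ and $\Lambda=0$.
\end{proof}

\begin{cor}\label{conc}
(Concave Problems) Suppose in addition that $U$ is a convex subset of a Euclidean space, that $\mu,b,\sigma,\gamma$ are affine in $(x,u)$, and that $h$, $f+c_0|u|^2$ and $g+c_0|u|^2$ are concave in $(x,u)$ for some $c_0>0$. Then there is an optimal control $u^*$, unique up to $dP\,d(t+E_t)$-null sets, and $\Lambda=\Psi(u^*)$. In particular, $\Lambda=0$ if and only if $H_0(\Theta^{u^*}_t,\cdot)$ and $H_1(\Theta^{u^*}_t,\cdot)$ have a common maximizer $dP\,dE_t$-a.e.
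\end{cor}

\begin{proof}
The map $u\mapsto X^u$ is affine. So $J$ is strongly concave on the closed convex set $\cA\subset L^2(dP\,d(t+E_t))$. Hence all maximizing sequences $u^n$ are Cauchy and have the same limit $u^*$. Since $U$ is bounded, Lemma \ref{mom} gives $|X^{u^n}-X^{u^*}|_T\to0$ in every $L^r$. The process $\Phi$ does not depend on the control. By \eqref{adj}, uniform integrability and Doob's inequality, $|\Theta^{u^n}-\Theta^{u^*}|_T\to0$ in every $L^r$. Therefore $J(u^n)\to J(u^*)$ and $\Psi(u^n)\to\Psi(u^*)$.
\end{proof}

\begin{rk}
Suppose that $\Delta_i(\theta,u)=\frac12\langle R_i(u-u_i),u-u_i\rangle$ with positive definite matrices $R_i$, and that the unconstrained maximizer of $H(\theta,\cdot\,;k)$ lies in $U$ for every $k$. Diagonalize $R_0^{-1/2}R_1R_0^{-1/2}$ and use $\int_0^\infty\frac{ks}{1+ks}k^{\alpha-2}dk=\pi s^{1-\alpha}/\sin\pi\alpha$. This gives
\[
\cM(\theta)=\frac{\pi}{2\sin\pi\alpha}\Big\langle R_0^{1/2}\big(R_0^{-1/2}R_1R_0^{-1/2}\big)^{1-\alpha}R_0^{1/2}(u_1-u_0),\,u_1-u_0\Big\rangle.
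\]
So the disagreement between the two clocks is measured by the weighted geometric mean \cite{kubo} of the two curvature matrices.
\end{rk}

\begin{exmp}
(A Linear Regulator with Costs in Calendar Time) We take the dynamics of the regulator in \cite{nane}, with bounded jumps and $U=[-1,1]$, and we charge the costs in calendar time. For a constant $\lambda>0$,
\[
dX_t=u_t\,dE_t+\sigma\,dB_{E_t}+\int_{|z|<c}z\,\tilde N(dE_t,dz),\qquad J(u)=-\EE\Big[\int_0^T\frac{X_t^2+u_t^2}2\,dt+\lambda X_T^2\Big].
\]
Here $H=-(x^2+u^2)/2+kpu$ and $p_t=-\EE[2\lambda X_T+\int_t^TX_sds\mid\cF_t]$. With $s=k|p|$, we have $M=s-s^2/2$ for $s\le1$ and $M=1/2$ for $s\ge1$. Hence
\[
\cM=|p|^{1-\alpha}\Big(\frac1\alpha-\frac1{2(1+\alpha)}+\frac1{2(1-\alpha)}\Big)=\frac{|p|^{1-\alpha}}{\alpha(1-\alpha^2)}.
\]
The functional $J$ is concave and continuous on the bounded closed convex set $\cA\subset L^2(dP\,d(t+E_t))$, so an optimal control exists. It is strongly concave in $(X,X_T)\in L^2(dP\,dt)\times L^2(P)$. So along every maximizing sequence $(X,X_T)$ converges to the same limit. By Doob's inequality, $|p-p^*|_T\to0$ in $L^2$, where $p^*$ is the optimal adjoint process. Theorem \ref{main} gives
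\[
\lim_{\delta\to0}\frac{V-V_\delta}{\rho_\delta}=\frac1{\alpha(1-\alpha^2)}\,\EE\int_0^T|p^*_t|^{1-\alpha}\,dE_t.
\]
The limit is positive if, for instance, $|x_0|>G(T)$. Indeed, $|\EE X_t-x_0|\le G(T)$ then forces $\EE p^*_0\ne0$, while $p^*$ is right continuous and $E_t>0$ for $t>0$.

The ideal control is $\operatorname{sign}p^*_t$ at the times in $\cR$ where $p^*_t\ne0$, and is zero during the pauses. It pays nothing for its effort. By contrast, the maximizer of $H$ on a critical step is $\eta\,p_{t_j}/A_{t_j}$, truncated to $[-1,1]$. The sampled controller thus reduces its effort in inverse proportion to the age of the pause.
\end{exmp}

\section{The Problem with More Information on the Clock}

Let $\cF'$ be a filtration satisfying the usual conditions, with $\cF_t\subset\cF'_t\subset\cG_t$. Define $V'$ and $V'_\delta$ as before, using $\cF'$-progressive controls. We say that the controller has \emph{foresight} if $D_{E_t}$, the end of the current pause, is $\cF'_t$-measurable for every $t$. This holds when the whole clock is known, as in \cite{nane}, and when the overshoot is observed, as in \cite{zc3}.

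\begin{rk}\label{same}
The proofs of Lemmas \ref{mom}, \ref{spike}, \ref{hold} and \ref{pure} use only that the controller's filtration lies between $\cF$ and $\cG$. They hold for $\cF'$, with $\cF'_t$ in \eqref{adj}. Parts (i) and (ii) of Lemma \ref{clk} concern the clock alone. Part (iii) is the statement that fails under foresight.
\end{rk}

\begin{tm}\label{fore}
(Sampling with Foresight or with One Controlled Clock) Let Assumptions \ref{clock} and \ref{coef} hold, and let $\varepsilon>0$.

(i) If the controller has foresight, then $V'-V'_\delta=O(\delta^{\min(\alpha,1-\alpha)-\varepsilon})$.

(ii) If $(\mu,f)$ or $(b,g)$ does not depend on the control, then $V'-V'_\delta=O(\delta^{\alpha-\varepsilon})$, with or without foresight.
\end{tm}

\begin{proof}
Let $u$ be any $\cF'$-progressive control, and let $m$ be the sampled pair of Lemma \ref{hold}.

(i) The event $\{e_j>0\}=\{D_{E_{t_j}}<t_j+\delta\}$ belongs to $\cF'_{t_j}$. Put $\lambda_j=m^1_j$ on this event and $\lambda_j=m^0_j$ otherwise. Then $\lambda=m^1$ holds $dE_t$-a.e., so $J(\lambda,\lambda)=J(\lambda,m^1)$.

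Apply Lemma \ref{spike} with $\bar m=(\lambda,m^1)$, with $S_1$ empty and $S_0$ the union of the steps with $e_j>0$. These steps meet $\cR$. By \eqref{cover} and Lemma \ref{clk}(ii), $|S|\le2\delta\sN(\delta)\prec\delta^{1-\alpha}$. The first order term is at most $\EE[W|S|]$ in absolute value. Hence $J(\lambda,\lambda)=J(m)+O(\delta^{1-\alpha-\varepsilon})$. By Lemmas \ref{hold} and \ref{pure},
\[
V'_\delta\ge J(u)-O(\delta^{\alpha-\varepsilon})-O(\delta^{1-\alpha-\varepsilon}).
\]
Now take the supremum over $u$.

(ii) Let $\lambda$ be the component of $m$ that belongs to the controlled clock. Then $J(\lambda,\lambda)=J(m)$, and Lemmas \ref{hold} and \ref{pure} give the claim.
\end{proof}

Both exponents in Theorem \ref{fore} exceed $\alpha(1-\alpha)$. So a loss of order $\rho_\delta$ requires both that the two clocks share one control and that the end of a pause comes as a surprise.

\begin{exmp}
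(The Price of Reducing Volatility) This example is in the spirit of the volatility examples in \cite{zc2,zc3}. Let $\phi(\lambda)=\lambda^\alpha$, $U=\{0,1\}$ and $dX_t=\sigma_{u_t}dB_{E_t}$ in one dimension, with constants $\sigma_0>\sigma_1\ge0$. We minimize $\EE[X_T^2+c_0\int_0^Tu_t\,dt]$, where $c_0>0$.

Here the noise is controlled, but the problem reduces to one of our type. Put $c_1=\sigma_0^2-\sigma_1^2$. By It\^o's isometry the cost is $x_0^2+\sigma_1^2G(T)-J(u)$, where
\[
J(u)=-\EE\Big[c_0\int_0^Tu_t\,dt+c_1\int_0^T(1-u_t)\,dE_t\Big].
\]
This functional does not involve the state. The indicator function of $\cR$ is optimal, and $V=V'=0$. We have $M=\min(c_0,c_1k)$, so $\cM=c_0^\alpha c_1^{1-\alpha}/(\alpha(1-\alpha))$. Since $G(T)=T^\alpha/\Gamma(1+\alpha)$, Theorem \ref{main} gives
\[
V-V_\delta\sim\frac{c_0^\alpha c_1^{1-\alpha}\,T^\alpha}{\alpha(1-\alpha)\Gamma(1+\alpha)\Gamma(1-\alpha)}\Big(\frac\alpha{\Gamma(2+\alpha)}\Big)^{1-\alpha}\delta^{\alpha(1-\alpha)}.
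\]
The maximizer of $H$ keeps the reduction switched on until the pause has lasted for the time $c_1\eta/c_0$.

A controller with foresight can switch on exactly in the steps with $e_j>0$, and so loses at most $2c_0\delta\,\EE[\sN(\delta)]=O(\delta^{1-\alpha})$. For $\alpha=1/2$, the loss is of exact order $\delta^{1/4}$ without foresight and is $O(\delta^{1/2})$ with it.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{appl} D. Applebaum, L\'evy Processes and Stochastic Calculus. 2nd ed., Cambridge University Press (2009).

\bibitem{bert} J. Bertoin, L\'evy Processes. Cambridge University Press (1996).

\bibitem{bgt} N. H. Bingham, C. M. Goldie, J. L. Teugels, Regular Variation. Cambridge University Press (1987).

\bibitem{bism} J. M. Bismut, Conjugate convex functions in optimal stochastic control. J. Math. Anal. Appl. 44 (1973), 384--404.

\bibitem{fos} N. C. Framstad, B. {\O}ksendal, A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance. J. Optim. Theory Appl. 121 (2004), 77--98.

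\bibitem{jpr} E. R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. Electron. Commun. Probab. 24 (2019); arXiv:1901.01193.

\bibitem{jawy} J. Janczura, A. Wy{\l}oma\'nska, Subdynamics of financial data from fractional Fokker--Planck equation. Acta Phys. Polon. B 40 (2009), 1341--1351.

\bibitem{jia} Y. Jia, D. Ouyang, Y. Zhang, Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981 (2025).

\bibitem{kall} O. Kallenberg, Foundations of Modern Probability. 2nd ed., Springer (2002).

\bibitem{kryl} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. Electron. J. Probab. 4 (1999), no. 2.

\bibitem{kubo} F. Kubo, T. Ando, Means of positive linear operators. Math. Ann. 246 (1980), 205--224.

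\bibitem{kush} H. J. Kushner, Necessary conditions for continuous parameter stochastic optimization problems. SIAM J. Control 10 (1972), 550--565.

\bibitem{meer} M. M. Meerschaert, P. Straka, Inverse stable subordinators. Math. Model. Nat. Phenom. 8 (2013), no. 2, 1--16.

\bibitem{nane} E. Nane, Y. Ni, Time-changed stochastic control problem and its maximum principle theory. arXiv:1905.11921 (2019).

\bibitem{peng} S. Peng, A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim. 28 (1990), 966--979.

\bibitem{sage} S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control. Math. Program. 133 (2012), 1--23.

\bibitem{zc1} S. Zhang, Z.-Q. Chen, Stochastic maximum principle for sub-diffusions and its applications. SIAM J. Control Optim. 62 (2024); arXiv:2305.03676.

\bibitem{zc2} S. Zhang, Z.-Q. Chen, Stochastic maximum principle for multi-dimensional sub-diffusions with general subordinators. arXiv:2612.45299 (2026).

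\bibitem{zc3} S. Zhang, Z.-Q. Chen, Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions. arXiv:2612.47124 (2026).

\bibitem{zhou} T. Zhong, Y. Ouyang, The optimal cost of holding actions fixed in jump control. arXiv:2605.24878 (2026).

\end{thebibliography}
\end{document}
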